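\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sub}{\widehat{\mathrm{Flat}}{}'}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\row}{row}

\begin{document}

\title[Reduction to linear dimension]{Reduction to linear dimension for the general Markov model on phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sub-flattenings summarise the general Markov model on $L$ taxa in quadratically many coordinates and keep a rank test for every split. We ask whether fewer coordinates will do. We show that quadratic dimension is unavoidable if the coordinates must span an invariant subspace, and that otherwise linear dimension suffices. For $k$ states we use $(k-1)(2k+1)$ random linear combinations of site pattern counts per taxon (27 for DNA), fixed before the data are seen. These attach a $2k\times 2k$ skew-symmetric matrix to each taxon, and a set of taxa is cut off by an edge exactly when the sum of its matrices is singular. The same coordinates determine every sub-flattening, and their number is within a constant factor of the least possible. From polynomially many sites, the tree can be recovered in one pass through a summary of $O(L\log L)$ bits, which is the order of the space needed to write the tree down.
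\end{abstract}
\maketitle

\section{Introduction}

An alignment of $L$ sequences over $k$ states can display $k^L$ site patterns, so methods of tree inference usually begin by summarising it. For the general Markov model, the algebraic approach arranges the pattern frequencies into a matrix for each split of the taxa and examines the rank of that matrix \cite{AKR,AR,Eriksson}. Sumner \cite{Sumner} found that a small invariant piece of this matrix, the sub-flattening, already supports such a test. The sub-flattenings of all splits together involve only $O(L^2)$ linear combinations of the pattern frequencies. Their practical performance has since been studied in \cite{Stevenson}.

A binary tree has only $2L-3$ edges, however, and the model has only $O(L)$ parameters. This suggests a question that does not seem to have been asked. \emph{Is quadratic dimension the price of having a rank test for every split, or can the reduction be continued down to linear dimension?} One small sub-flattening cannot be stored for each split, since there are exponentially many splits. Nor can the summary be tailored to the tree, since the tree is unknown.

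We are not aware of any earlier sub-quadratic linear summary of this kind. The log-det distance \cite{ESSW,Steel} and the spectral methods for latent trees \cite{Aizenbud,Anandkumar} start from all pairs of taxa. Other methods inspect fewer pairs \cite{King,Lugosi}, but they choose each pair in the light of earlier answers and so need continued access to the data. In numerical linear algebra, a matrix whose off-diagonal blocks have low rank along a tree can be recovered from a few products with random vectors \cite{Halikias,Levitt}. There the tree is part of the input, whereas here it is what we are looking for.

In this paper we show that the reduction can be continued. The idea is to compress the \emph{skew-symmetrised} sub-flattenings with one common random matrix. The compressed matrix of a split $A|B$ then becomes a sum of terms, one for each taxon in $A$, because pairs of taxa on the same side cancel. Hence $L$ small matrices serve for all splits at once. Cancellation of this kind was used by Ahn, Guha and McGregor \cite{AGM} to find an edge leaving a set of vertices in a graph. We use it to preserve the rank of a cut. For DNA and a thousand taxa, the $4{,}498{,}500$ coordinates of the sub-flattenings are replaced by $27{,}000$, from which all of them can be recovered under the model.

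In \S\ref{sec:background} we recall the sub-flattenings and establish their rank under an explicit hypothesis. In \S\ref{sec:linear} we give the reduction, and in \S\ref{sec:finite} we show that it works on finite alignments. In \S\ref{sec:limits} we prove lower bounds. These show that our dimension has the right order, and that Sumner's is asymptotically optimal among invariant subspaces. We close with a discussion in \S\ref{sec:discuss}. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

Throughout, $L\ge4$, $k\ge 2$ and $d=k-1$. Let $\T$ be an unrooted binary tree with leaves $1,\dots,L$. The general Markov model is specified by a distribution at a vertex chosen as the root, and a Markov matrix $M_e$, with unit column sums, on each edge directed away from it. We write $X_v$ for the state at the vertex $v$ and $P$ for the joint distribution at the leaves.

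\begin{mydef}
A model is \emph{regular} if the root distribution is positive and every $M_e$ is invertible with positive entries.
\end{mydef}

Equivalently, the joint distribution of the two ends of each edge is a positive invertible matrix, so the position of the root is immaterial. With a positive root distribution, any continuous-time model with irreducible rate matrices and positive branch lengths is regular.

A \emph{split} $A|B$ is a partition of the taxa into two non-empty sets. We call $A$ a \emph{clade} if it is the set of leaves on one side of an edge of $\T$. The \emph{parsimony score} $r$ of $A|B$ is the least number of edges whose removal separates $A$ from $B$. Thus $r=1$ exactly when $A$ is a clade. For generic parameters the full flattening of $P$ along $A|B$ has rank $k^r$ \cite{Snyman}.

Let $\xi_i\in\{0,1\}^d$ record which of the first $d$ states, if any, occurs at leaf $i$. Put
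\[
\mu_i=\E\,\xi_i,\qquad C_{ij}=\Cov(\xi_i,\xi_j),
\]
and let $C$ be the symmetric $Ld\times Ld$ matrix with blocks $C_{ij}$. A set of taxa used as a subscript selects the corresponding blocks. In these coordinates the sub-flattening of \cite{Sumner} is
\[
\Sub_{A|B}(P)=\begin{pmatrix}\E\,\xi_A\xi_B^\top&\mu_A\\ \mu_B^\top&1\end{pmatrix}.
\]
The other bases allowed in \cite{Sumner} change this only by invertible row and column operations. Taking a Schur complement gives
\begin{equation}\label{eq:schur}
\rank\Sub_{A|B}(P)=1+\rank C_{AB}.
\end{equation}
Knowing all the sub-flattenings is the same as knowing $\mu$ and $C$, and involves $Ld+\binom L2d^2$ non-constant linear forms in $P$.

The span of these forms and the constant is an \emph{invariant subspace}: it is preserved by the action
\begin{equation}\label{eq:action}
P\mapsto (M_1\otimes\cdots\otimes M_L)\,P
\end{equation}
of further Markov matrices at the leaves. On functions of the site pattern, this action is the affine substitution $\xi_i\mapsto T_i\xi_i+t_i$, where the $d\times d$ matrix $T_i$ and the vector $t_i$ are determined by $M_i$.

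Sumner's rank formula is stated for generic models. We need it for each individual model, and invertibility of the $M_e$ is not enough for that: with identity matrices on the internal edges, every sub-flattening has rank at most $k$. Regularity is enough.

\begin{thm}\label{thm:exact}
For every regular model and every split $A|B$ of parsimony score $r$, the sub-flattening $\Sub_{A|B}(P)$ has rank exactly $r(k-1)+1$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The generic Gaussian analogue is the separation theorem of \cite{STD}. The principle that a unique system of disjoint paths forces a minor to be non-zero is familiar from resistor networks \cite{CIM}.

We will also need coordinates at the internal vertices. For each vertex $v$, let $z_v$ be a column of $d$ functions of $X_v$ forming a basis of the functions of mean zero. We say that $z_v$ is \emph{orthonormal} if $\E\,z_vz_v^\top=I$. For orthonormal bases put $K_{vw}=\E\,z_vz_w^\top$. Then $\E[z_v\mid X_w]=K_{vw}z_w$, and the Markov property gives
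\begin{equation}\label{eq:path}
K_{xy}=K_{xv}K_{vy}\quad\text{whenever $v$ lies on the path from $x$ to $y$.}
\end{equation}
The singular values of $K_{vw}$, for an edge $vw$, are the \emph{canonical correlations} of that edge. In a regular model they lie strictly between $0$ and $1$. Indeed, the joint distribution of $(X_v,X_w)$ is invertible, and a correlation of $1$ would make a non-constant function of $X_v$ equal to a function of $X_w$, which positivity forbids.

\section{Reduction to linear dimension}\label{sec:linear}

Fix a real $Ld\times s$ matrix $G$, made of $d\times s$ blocks $G_1,\dots,G_L$. We call $G$ the \emph{probe}. It turns each site pattern into a short vector
\[
u=\sum_{j=1}^L G_j^\top\xi_j\in\R^s .
\]

\begin{mydef}
The \emph{reduced coordinates} of $P$ are the entries of $\mu_i=\E\,\xi_i$ and $Z_i=\E\,\xi_iu^\top$, for $i=1,\dots,L$.
\end{mydef}

These are $Ld(s+1)$ linear combinations of the pattern probabilities. From them we can form
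\[
Y_i=Z_i-\mu_i\sum_j\mu_j^\top G_j=\sum_jC_{ij}G_j .
\]
For $d\times s$ matrices $p$ and $q$, write $p\wedge q=p^\top q-q^\top p$. We attach to each taxon, and to each set of taxa, the skew-symmetric $s\times s$ matrix
\[
W_i=G_i\wedge Y_i,\qquad W_A=\sum_{i\in A}W_i .
\]

\begin{lem}\label{lem:cancel}
For any distribution $P$ and any split $A|B$, with the taxa of $A$ listed first,
\[
W_A=G^\top\Omega_AG,\qquad\text{where}\quad
\Omega_A=\begin{pmatrix}0&C_{AB}\\-C_{AB}^\top&0\end{pmatrix}.
\]
\end{lem}

\begin{proof}
We have
\[
W_A=\sum_{i\in A}\sum_{j=1}^L\left(G_i^\top C_{ij}G_j-G_j^\top C_{ji}G_i\right).
\]
The summand changes sign when $i$ and $j$ are exchanged. The terms with $j\in A$ therefore cancel, and those with $j\in B$ add up to $G^\top\Omega_AG$.
\end{proof}

Below, ``almost every $G$'' means every $G$ outside a proper algebraic subset, which may depend on $P$. A probe with independent Gaussian entries avoids such a set with probability one.

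\begin{thm}\label{thm:rank}
Let $P$ be any distribution of site patterns. For every probe $G$ and every split $A|B$,
\[
\rank W_A\le 2\min\left\{\rank\Sub_{A|B}(P)-1,\ \lfloor s/2\rfloor\right\}.
\]
For almost every $G$, equality holds for all splits simultaneously.
\end{thm}

\begin{proof}
Let $\rho=\rank C_{AB}$ and $j=\min\{\rho,\lfloor s/2\rfloor\}$. The matrix $\Omega_A$ has rank $2\rho$, and $W_A$ has even rank, so the inequality follows from Lemma~\ref{lem:cancel} and (\ref{eq:schur}).

The skew form $\Omega_A$ is non-degenerate on some subspace of dimension $2j$. If the first $2j$ columns of $G$ are a basis of that subspace, the leading $2j\times2j$ minor of $W_A$ is non-zero. This minor is therefore a non-zero polynomial in $G$. The product of these polynomials over all splits defines the exceptional set.
\end{proof}

\begin{cor}\label{cor:test}
For a regular model and almost every $G$, each split of parsimony score $r$ satisfies
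\[
\rank W_A=2\min\{r(k-1),\lfloor s/2\rfloor\}.
\]
In particular, for $s=2k$,
\[
A\text{ is a clade of }\T\quad\Longleftrightarrow\quad\det\sum_{i\in A}W_i=0 .
\]
The implication from left to right holds for every $G$.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:exact} and~\ref{thm:rank}, and note that $k-1<k\le2(k-1)$.
\end{proof}

From now on we take $s=2k$, so there are $(k-1)(2k+1)$ reduced coordinates per taxon.

The case $k=2$ can be pictured. Each $W_i$ is then a $4\times4$ skew matrix of rank two, which represents a line in projective three-space. Two taxa form a cherry exactly when their lines meet. In the language of statics, the $W_i$ are forces in equilibrium, and a set of taxa is a clade exactly when its forces reduce to a single force.

The reduced coordinates do not in general span an invariant subspace, but a transformation rule survives. Under (\ref{eq:action}) the block $C_{ij}$, for $i\ne j$, becomes $T_iC_{ij}T_j^\top$. By Lemma~\ref{lem:cancel}, the effect on every $W_A$ is the same as keeping $P$ and replacing each $G_i$ by $T_i^\top G_i$. Evolution along the leaf edges merely changes the probe.

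It turns out that the reduced coordinates retain much more than the ranks.

\begin{thm}\label{thm:lossless}
Fix a regular model. For almost every $G$, any regular model with the same reduced coordinates has the same tree and the same sub-flattenings. Once the tree is known, the sub-flattenings can be computed from $G$ and the reduced coordinates by linear algebra.
\end{thm}

\begin{proof}
See Appendix~\ref{app:lossless}.
\end{proof}

In particular, the reduced coordinates determine every pairwise marginal, and so every log-det distance.

\section{Finite alignments}\label{sec:finite}

Suppose now that we observe $N$ independent sites. We replace expectations by averages over the sites, and mark the resulting quantities with a hat. To allow a trade between memory and sequence length, we use $\ell\ge1$ probes $G^{(1)},\dots,G^{(\ell)}$. Their entries are standard Gaussian, independent of each other and of the data. The \emph{score} of a set of taxa is
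\[
\operatorname{score}(A)=\max_{1\le j\le \ell}\smin\bigl(\widehat W_A^{(j)}\bigr),
\]
where $\smin$ is the least singular value. We use these scores in an agglomerative scheme like that of Eriksson \cite{Eriksson}.

\begin{enumerate}
\item Read the alignment one site at a time, accumulating the reduced coordinates. Then form the matrices $\widehat W_i^{(j)}$, and make each taxon a cluster.
\item Each cluster $A$, when it is created, records a \emph{partner}: the other current cluster $A'$ that minimises $\operatorname{score}(A\cup A')$. It also records this score.
\item Among the clusters whose partner is still a current cluster, choose one with the least recorded score. Merge it with its partner, adding their matrices, and output the union as a clade.
\item Repeat step (3), applying step (2) to each new cluster, until three clusters remain.
\end{enumerate}

For fixed $k$, step (1) takes $O(\ell L)$ arithmetic operations per site. The remaining steps take $O(\ell L^2)$ operations on $2k\times2k$ matrices in total. Only $O(\ell L)$ numbers are stored at any time. Merging is plain addition, so the score of a large cluster does not depend on any estimate of ancestral states or model parameters.

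\begin{thm}\label{thm:finite}
Consider a regular model in which the canonical correlations of all edges lie in $[\lambda,\Lambda]\subset(0,1)$, and every state has probability at least $\pi_0$ at every leaf. Put
\[
\gamma=\frac{\pi_0}{k}\,(1-\Lambda)\,\lambda^{2\log_2(2L)} .
\]
There is a constant $c$, depending only on $k$, such that for any $0<\delta<1$ the procedure returns $\T$ with probability at least $1-\delta$ whenever
\[
N\ \ge\ c\,\gamma^{-2}L^2\left(L^2/\delta\right)^{2/\ell}\log^3(\ell L/\delta).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

For fixed $k,\lambda,\Lambda,\pi_0$, the number $1/\gamma$ is polynomial in $L$. So a single probe needs only polynomially many sites, whatever the shape of the tree. Taking $\ell=\lceil\log(L/\delta)\rceil$ makes the factor $(L^2/\delta)^{2/\ell}$ a constant.

The next statement shows that the saving in dimension is not paid for in numerical precision.

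\begin{cor}\label{cor:bits}
Fix $k,\lambda,\Lambda,\pi_0$ and $\delta$. From polynomially many sites, read once, $\T$ can be recovered with probability at least $1-2\delta$ from a summary of $O(L\log L)$ bits, the probe included. Any summary from which every binary tree can be recovered with probability at least $1/2$ needs $\Omega(L\log L)$ bits.
\end{cor}

\begin{proof}
Take $\ell=1$. At the end of Appendix~\ref{app:finite} we show that the entries of $G$ may be rounded to $O(\log L)$ bits. The accumulated sums are then $O(L)$ numbers of $O(\log L)$ bits each.

For the lower bound, fix any random choices that are made independently of the data. A summary of $n$ bits then leads to at most $2^n$ different answers. Averaging over the $(2L-5)!!$ trees and over the random choices gives $2^n\ge\frac12(2L-5)!!$.
\end{proof}

\section{Limits to dimensional reduction}\label{sec:limits}

We first show that invariance had to be given up. The theorem applies in particular to any fixed selection of marginal distributions, of any orders.

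\begin{thm}\label{thm:invariant}
Let $U$ be a space of linear forms in $P$ that is invariant under (\ref{eq:action}). Suppose that each binary tree carries at least one regular model whose values on $U$ are not shared by any regular model on another tree. Then
\[
\dim U\ \ge\ (k-1)^2\left(\binom L2-\left\lfloor\frac L2\right\rfloor\right).
\]
\end{thm}

\begin{proof}
A linear form in $P$ is the expectation of a function of the site pattern. The space of these functions is $\bigoplus_IV_I$, where $I$ runs over all sets of taxa and $V_I$ is spanned by the products of one coordinate of $\xi_i$ for each $i\in I$.

Invariance is a polynomial condition on the $M_i$, so $U$ is preserved by every substitution $\xi_i\mapsto T_i\xi_i+t_i$. Taking all $t_i=0$, the $V_I$ are pairwise non-isomorphic irreducible representations of $\mathrm{GL}(d)^L$. Hence $U=\bigoplus_{I\in\mathcal I}V_I$ for some family $\mathcal I$. Taking $T_i=0$ and $t_i\neq0$ at a single taxon $i\in I$ maps $V_I$ onto $V_{I\setminus\{i\}}$. Hence $\mathcal I$ is closed under taking subsets.

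Suppose that two pairs with a taxon in common, say $\{1,2\}$ and $\{1,3\}$, are both missing from $\mathcal I$. Then the values on $U$ depend on only two marginals of $P$: the one that omits taxon $1$, and the one that omits taxa $2$ and $3$.

Take a tree in which leaves $1$ and $2$ are adjacent to a vertex $x$, and both $x$ and leaf $3$ are adjacent to a vertex $y$. Let $w$ be the third neighbour of $y$, and take any regular model rooted at $w$. Write $M_{w\to y}=M''M'$, where $M'=(1-\varepsilon)I+\varepsilon\mathbf 1\mathbf 1^\top/k$. For small $\varepsilon>0$, both factors are positive invertible Markov matrices.

Now delete $x$, join leaf $2$ to $y$, subdivide $wy$ by a new vertex $x'$, and join leaf $1$ to $x'$. On the new edges put
\begin{gather*}
M_{w\to x'}=M',\qquad M_{x'\to y}=M'',\\
M_{y\to2}=M_{x\to2}M_{y\to x},\qquad M_{x'\to1}=M_{x\to1}M_{y\to x}M''.
\end{gather*}
This is a regular model on a different tree with the same two marginals, contrary to the hypothesis.

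The missing pairs are therefore disjoint, so there are at most $\lfloor L/2\rfloor$ of them. Every other pair contributes $d^2$ to $\dim U$.
\end{proof}

The sub-flattenings attain this bound up to a term linear in $L$. Without invariance, the obstruction to a lossless reduction is a count of parameters.

\begin{thm}\label{thm:lower}
If the values of $n$ linear forms determine the sub-flattenings on some non-empty open set of regular models on $\T$, then
\[
n\ \ge\ \tfrac32k(k-1)L-(k-1)(2k-1).
\]
\end{thm}

\begin{proof}
The regular models on $\T$ have $(2L-2)d+(2L-3)d^2$ parameters. These may be taken to be the marginals at the vertices and the matrices $K_{vw}$ on the edges.

Two models with the same $\mu$ and $C$ have the same reduced coordinates for every $G$. By the last paragraph of Appendix~\ref{app:lossless}, their matrices $K_{vw}$ differ only by changes of orthonormal basis at the $L-2$ internal vertices. The marginals at those vertices account for at most $d$ further parameters each. So the fibres of the map from parameters to $(\mu,C)$ have dimension at most $(L-2)\bigl(d+\binom d2\bigr)$. The image of any open ball therefore has dimension at least
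\[
Ld+(2L-3)d^2-(L-2)\tbinom d2,
\]
which is the stated bound. By hypothesis, the image of some ball is also the image of a subset of $\R^n$ under a semi-algebraic map, and such a map cannot raise dimension.
\end{proof}

For DNA this bound is $18L-21$, against the $27L$ coordinates that we use. For every $k$ the ratio of the leading terms is $(4k+2)/(3k)\le5/3$.

\section{Discussion}\label{sec:discuss}

The quadratic dimension of the sub-flattenings is forced by invariance, but not by the rank tests or by the information that the sub-flattenings carry. The summary that replaces them is linear in the pattern counts. Summaries of different genes made with the same probe can therefore be added, and the contribution of a gene can later be subtracted, without returning to the sequences.

Theorem~\ref{thm:rank} makes no assumption about $P$. Any rank condition on sub-flattenings, for instance under a mixture or on a network, transfers to the matrices $W_A$ once $s$ is at least twice the rank in question.

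There are limitations. Our guarantees hold for each model with a randomly drawn probe, and we do not claim that one probe serves all models. The sequence length in Theorem~\ref{thm:finite} is polynomial but has not been optimised, and we make no claim that it improves on methods that keep all pairwise distances \cite{ESSW}. We have not carried out simulations. It would be useful to know how many probes are needed in practice, and whether the search for pairs to merge can be made to run in nearly linear time.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Let $\Sigma$ be the covariance matrix of the $z_v$, where $v$ runs over all vertices of $\T$. We begin with a standard property of linear models on trees.

\begin{lem}\label{lem:precision}
In a regular model $\Sigma$ is positive definite. For distinct vertices $v$ and $w$, the block $J_{vw}$ of $J=\Sigma^{-1}$ is invertible if $vw$ is an edge, and zero otherwise.
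\end{lem}

\begin{proof}
The claims do not depend on the bases, so take them orthonormal. Put $\zeta_v=z_v$ at the root, and $\zeta_v=z_v-K_{vw}z_w$ if $v$ has parent $w$. In the second case $\zeta_v$ has conditional mean zero given the states outside the subtree below and including $v$. The $\zeta_v$ are therefore uncorrelated.

Their covariances are $D_v=I$ at the root and $D_v=I-K_{vw}K_{vw}^\top$ elsewhere, and these are positive definite. Write $\zeta=Rz$, where $R$ is block unitriangular, and let $D$ be block diagonal with blocks $D_v$. Then $J=R^\top D^{-1}R$. The only non-zero blocks of $J$ off the diagonal are $J_{vw}=-D_v^{-1}K_{vw}$, for $w$ the parent of $v$, and their transposes.
\end{proof}

By (\ref{eq:schur}) it is enough to show that $\Sigma_{AB}$ has rank $rd$. We use orthonormal bases.

\emph{Upper bound.} Colour the vertices $A$ or $B$, in agreement with the leaves, so that exactly $r$ edges change colour. Assign each pair $(a,b)\in A\times B$ to the first such edge on the path from $a$ to $b$.

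Consider one of these edges $vw$, with $v$ coloured $A$. A pair $(a,b)$ is assigned to it exactly when $a$ is joined to $v$ by a path of one colour and $b$ lies on the $w$ side of the edge. These pairs form a rectangle, on which $K_{ab}=K_{av}K_{vb}$ by (\ref{eq:path}). So $\Sigma_{AB}$ is a sum of $r$ matrices of rank at most $d$.

\emph{Lower bound.} By Menger's theorem there are $r$ edge-disjoint paths $\Pi_t$, running from $a_t\in A$ to $b_t\in B$. They are vertex-disjoint because $\T$ is binary. Let $y$ be a block vector supported on $b_1,\dots,b_r$, and suppose that $f=\Sigma y$ vanishes at $a_1,\dots,a_r$. We will show that $f=0$. This gives $y=0$, so the submatrix of $\Sigma$ with rows $a_t$ and columns $b_t$ is invertible, as required.

We have $(Jf)_v=0$ at every vertex $v$ other than the $b_t$. Let $F$ be a component of what remains when the paths are deleted from $\T$. Since $J_{FF}$ is positive definite,
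\begin{equation}\label{eq:fill}
\text{if $f$ vanishes at all path vertices adjacent to $F$, it vanishes on $F$.}
\end{equation}
Call a path \emph{live} if $f$ is non-zero somewhere on it. By (\ref{eq:fill}), it suffices to show that no path is live.

On a live path $\Pi_t$, walk from $a_t$, and let $p_t$ be the vertex just before the first one at which $f\ne0$. Consider the equation $(Jf)_{p_t}=0$. The term from the next vertex of the path is non-zero, by Lemma~\ref{lem:precision}. The terms from $p_t$ and from its predecessor, if any, are zero. So $p_t$ has a neighbour $q$ off $\Pi_t$ with $f_q\ne0$. Let $\beta_t$ be the component of $\T-p_t$ containing $q$.

We claim that $\beta_t$ contains another path $\Pi_{t'}$ whose vertex $q'$ nearest to $p_t$ has $f_{q'}\neq0$. If $q$ lies on a path, take $q'=q$. Otherwise $q$ lies in a component $F$, and (\ref{eq:fill}) supplies a path vertex $q'$ adjacent to $F$ with $f_{q'}\ne0$. This vertex is not $p_t$, so it lies in $\beta_t$, and the claim follows.

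Thus $\Pi_{t'}$ is live, and $p_{t'}\neq q'$ because $f$ vanishes at $p_{t'}$. The route from $p_{t'}$ to $p_t$ therefore starts along $\Pi_{t'}$, so $\beta_{t'}$ does not contain $p_t$. Hence $\beta_{t'}\subsetneq\beta_t$. Choosing a live path with $\beta_t$ minimal gives a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}

Take $G$ for which Corollary~\ref{cor:test} holds for the given model. Every clade of a competing model makes $W_A$ singular, so it is a clade of $\T$. Both trees are binary, so they are equal.

It remains to recover $C$. We do this by recovering the sparse matrix $J$ of Lemma~\ref{lem:precision}. At the leaves use the bases $z_i=\xi_i-\mu_i$, so that $C$ is the leaf block of $\Sigma$. For each vertex put
\[
h_v=\Cov(z_v,u),
\]
a $d\times s$ matrix. At a leaf, $h_i=Y_i$ is known.

We will use one elementary fact repeatedly. Since
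\[
p\wedge q=\begin{pmatrix}p\\q\end{pmatrix}^{\!\top}\begin{pmatrix}0&I\\-I&0\end{pmatrix}\begin{pmatrix}p\\q\end{pmatrix},
\]
the matrix $p\wedge q$ has rank $2d$ if and only if the $2d$ rows of $p$ and $q$ are independent. In that case its row space is $\row(p)\oplus\row(q)$.

\emph{Step 1: the row space of $h_v$ at an internal vertex.} Let $A_1,A_2,A_3$ be the leaf sets of the three branches at $v$. Take $z_v$ orthonormal and put
\[
p_t=\sum_{i\in A_t}\Cov(z_v,\xi_i)\,G_i,\qquad\text{so that}\quad h_v=p_1+p_2+p_3 .
\]
For $i$ and $j$ in different branches, $C_{ij}=\Cov(\xi_i,z_v)\Cov(z_v,\xi_j)$. Lemma~\ref{lem:cancel} then gives $W_{A_t}=p_t\wedge(h_v-p_t)=p_t\wedge h_v$. Hence, in any regular model on $\T$,
\begin{equation}\label{eq:pencil}
W_{A_1}+\tau W_{A_2}=(p_1+\tau p_2)\wedge h_v .
\end{equation}

We claim that, for the given model and almost every $G$, the matrices (\ref{eq:pencil}) for $\tau=0,1,\dots,d$ all have rank $2d$, and their row spaces meet in a space $H_v$ of dimension $d$.

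When the ranks are all $2d$, the intersection contains $\row(h_v)$, so $d$ is its least possible dimension. The claim is therefore a Zariski open condition on $(p_1,p_2,h_v)$. The linear map $G\mapsto(p_1,p_2,h_v)$ is onto, because each $\Cov(z_v,\xi_i)$ is invertible. So one example suffices.

Let the rows of $p_1$, $p_2$ and $h_v$ be the standard basis vectors
\[
e_1,\dots,e_d;\qquad e_2,\dots,e_{d+1};\qquad e_{d+2},\dots,e_{2d+1}.
\]
Then $\row(p_1+\tau p_2)$ is the hyperplane in $\langle e_1,\dots,e_{d+1}\rangle$ with normal $((-\tau)^d,\dots,-\tau,1)$. These $d+1$ normals are independent by Vandermonde's determinant, which proves the claim.

The space $H_v$ is computed from the reduced coordinates. By (\ref{eq:pencil}) and the fact above, in any regular model with these coordinates $h_v$ has rank $d$ and its rows lie in $H_v$. So $\row(h_v)=H_v$. Fix a basis of $H_v$. After changing the basis $z_v$, which need no longer be orthonormal, we may assume that the rows of $h_v$ are this basis. Now every $h_v$ is known.

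\emph{Step 2: the matrix $J$.} Extend $G$ by setting $G_v=0$ at the internal vertices. Then $h=\Sigma G$, that is,
\begin{equation}\label{eq:harmonic}
\sum_yJ_{xy}h_y=G_x\quad\text{for every vertex }x .
\end{equation}
Let $vw$ be an edge. Let $V$ be the set of vertices on the $v$ side, and $A$ the set of leaves in $V$. Then
\[
W_A=\sum_{x\in V}G_x\wedge h_x=\sum_{x\in V}\sum_y\left(h_y^\top J_{yx}h_x-h_x^\top J_{xy}h_y\right).
\]
The terms with $y\in V$ cancel. By Lemma~\ref{lem:precision}, the only other non-zero term has $(x,y)=(v,w)$. Hence
\begin{equation}\label{eq:current}
W_A=h_w^\top J_{vw}^\top h_v-h_v^\top J_{vw}h_w .
\end{equation}
Since $W_A$ has rank $2d$, the rows of $h_v$ and $h_w$ are independent. So (\ref{eq:current}) determines $J_{vw}$. Once these blocks are known, (\ref{eq:harmonic}) determines each $J_{vv}$, because $h_v$ has independent rows.

We have shown that the reduced coordinates determine $\Sigma=J^{-1}$ up to the choice of bases at the internal vertices. In particular they determine its leaf block $C$. Together with $\mu$, this gives all the sub-flattenings. \qed

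\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $\mathcal A$ be the family of proper subsets of the taxa that are unions of two disjoint clades. There are $4L-6$ clades, so $|\mathcal A|\le8L^2$. We will show that the score separates the clades in $\mathcal A$ from its other members, and then that this is all the procedure needs.

\begin{lem}\label{lem:margin}
If $A\in\mathcal A$ is not a clade, then $\Omega_A$ has at least $2k$ singular values of size at least $\gamma$.
\end{lem}

\begin{proof}
Write $A=A_1\cup A_2$ as a union of disjoint clades. Let $v_t$ be the vertex at which the subtree carrying $A_t$ is attached to the rest of $\T$. As $A$ is a proper subset, $v_1$ and $v_2$ are internal vertices outside both subtrees. As $A$ is not a clade, they are distinct.

At $v_t$, one branch carries $A_t$, a second leads to $v_{3-t}$, and the third has all its leaves in $B$. Any branch at a vertex contains a leaf within $\log_2(2L)$ edges of that vertex. Choose such leaves $a_t$ in the first branch and $b_t$ in the third. In orthonormal bases, (\ref{eq:path}) gives
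\[
\begin{pmatrix}K_{a_1b_1}&K_{a_1b_2}\\K_{a_2b_1}&K_{a_2b_2}\end{pmatrix}
=\begin{pmatrix}K_{a_1v_1}&0\\0&K_{a_2v_2}\end{pmatrix}
\begin{pmatrix}I&K_{v_1v_2}\\K_{v_1v_2}^\top&I\end{pmatrix}
\begin{pmatrix}K_{v_1b_1}&0\\0&K_{v_2b_2}\end{pmatrix}.
\]
Since $\|K_{v_1v_2}\|\le\Lambda$, the least singular value of this product is at least $(1-\Lambda)\lambda^{2\log_2(2L)}$.

To return to the coordinates $\xi_i$, we bound $C_{ii}$ from below. For $y\in\R^d$, extended by $y_k=0$,
\[
y^\top C_{ii}\,y\ \ge\ \pi_0\min_{x\in\R}\sum_{j=1}^k(y_j-x)^2
=\pi_0\Bigl(\|y\|^2-\tfrac1k\bigl(\textstyle\sum_jy_j\bigr)^2\Bigr)\ \ge\ \dfrac{\pi_0}{k}\|y\|^2 .
\]
So $C_{AB}$ has a $2d\times2d$ submatrix with least singular value at least $\gamma$. Hence $\Omega_A$ has at least $4d\ge2k$ singular values of size at least $\gamma$.
\end{proof}

The next lemma adapts to skew-symmetric matrices the familiar device of bounding the columns of an inverse one at a time; compare \cite{SST}.

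\begin{lem}\label{lem:smallball}
Let $\Omega$ be skew-symmetric with at least $2k$ singular values of size at least $\gamma$. Let $G$ be standard Gaussian with $2k$ columns. Then for all $\varepsilon>0$,
\[
\Pr\left[\smin(G^\top\Omega G)\le\varepsilon\gamma\right]\le(2k)^{5/2}\varepsilon .
\]
\end{lem}

\begin{proof}
The matrix $W=G^\top\Omega G$ is almost surely invertible, as in the proof of Theorem~\ref{thm:rank}. Write $G=(G'\ g)$, where $g$ is the last column. The skew matrix $G'^\top\Omega G'$ has odd size, so it has a unit null vector $y$ depending only on $G'$. Then
\[
W\begin{pmatrix}y\\0\end{pmatrix}=(g^\top\Omega G'y)\,e_{2k},
\qquad\text{so}\quad\|W^{-1}e_{2k}\|=\frac1{|g^\top\Omega G'y|}.
\]
Given $G'$, the variable $g^\top\Omega G'y$ is a centred Gaussian with standard deviation $\|\Omega G'y\|$. Projecting onto the leading $2k$ right singular vectors of $\Omega$ shows that $\|\Omega G'y\|\ge\gamma\,\smin(H)$, where $H$ is a standard Gaussian $2k\times(2k-1)$ matrix.

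Let $\chi_j$ be the distance from the $j$th column of $H$ to the span of the others. Then $\smin(H)^{-2}\le\sum_j\chi_j^{-2}$. Each $\chi_j$ is distributed as the length of a standard Gaussian vector in the plane, so $\E\,\chi_j^{-1}=\sqrt{\pi/2}$. Therefore
\[
\Pr\left[|g^\top\Omega G'y|\le x\right]\ \le\ \sqrt{2/\pi}\;\frac x\gamma\;\E\,\smin(H)^{-1}\ \le\ \frac{(2k-1)\,x}{\gamma}.
\]
The same bound applies to every column of $W^{-1}$. If $\smin(W)\le\varepsilon\gamma$, some column has norm at least $1/(\sqrt{2k}\,\varepsilon\gamma)$. A union bound over the $2k$ columns completes the proof.
\end{proof}

\emph{Separation of the exact scores.} Put
\[
\varepsilon=(2k)^{-5/2}\bigl(\delta/(24L^2)\bigr)^{1/\ell}.
\]
The probes are independent. By Lemmas~\ref{lem:margin} and~\ref{lem:smallball}, with probability at least $1-\delta/3$ every $A\in\mathcal A$ that is not a clade has $\max_j\smin(W_A^{(j)})>\varepsilon\gamma$. For a clade this maximum is zero.

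\emph{Sampling error.} Put
\[
\eta=\sqrt{\frac{\log(6L^2d^2/\delta)}{2N}} .
\]
By Hoeffding's inequality, with probability at least $1-\delta/3$ the sample average of every product of two coordinates of $\xi$ is within $\eta$ of its expectation. This includes the coordinates themselves, which equal their squares. Each entry of $\widehat C-C$ is then at most $3\eta$ in size. So $\Delta_A=\widehat\Omega_A-\Omega_A$ has Frobenius norm at most $3\eta Ld$, for every $A$.

Condition on such an alignment. Lemma~\ref{lem:cancel} applies to the empirical distribution, so $\widehat W_A-W_A=G^\top\Delta_AG$ for each probe $G$. The diagonal entries are zero. Each other entry has the form $g^\top\Delta_Ag'$, with $g$ and $g'$ independent standard Gaussian vectors.

If $\Delta_A\neq0$ has singular values $\sigma_1,\sigma_2,\dots$ and $\theta=1/(2\|\Delta_A\|_F)$, then
\[
\E\exp(\theta\,g^\top\Delta_Ag')=\prod_j(1-\theta^2\sigma_j^2)^{-1/2}\le(3/4)^{-1/2}<2 .
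\]
Hence $|g^\top\Delta_Ag'|>2t\|\Delta_A\|_F$ has probability at most $4e^{-t}$.

There are at most $16k^2\ell L^2$ entries to control. Take $t=\log(192k^2\ell L^2/\delta)$. With probability at least $1-\delta/3$,
\[
\bigl\|\widehat W_A^{(j)}-W_A^{(j)}\bigr\|\le 12\,kd\,L\,t\,\eta\qquad\text{for all }A\in\mathcal A\text{ and all }j .
\]
For a suitable $c$, the hypothesis on $N$ makes the right side at most $\varepsilon\gamma/4$. Altogether, with probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
\begin{equation}\label{eq:gap}
\operatorname{score}(A)\le\tfrac14\varepsilon\gamma\ \text{ if $A$ is a clade},\qquad
\operatorname{score}(A)\ge\tfrac34\varepsilon\gamma\ \text{ otherwise}.
\end{equation}

\emph{Correctness of the procedure.} Assume (\ref{eq:gap}). Suppose inductively that all clusters created so far are clades and that at least four remain. Every set scored so far then belongs to $\mathcal A$.

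Contracting each cluster to a leaf gives a binary tree with at least four leaves. The union of two clusters is a clade exactly when they form a cherry in this tree, and no cluster lies in two cherries. The same was true at every earlier stage.

Take a cherry $A,A'$, with $A$ created no earlier than $A'$. When $A$ was created, $A'$ was the only cluster whose union with $A$ was a clade. By (\ref{eq:gap}), $A$ recorded $A'$ as its partner. So step (3) has a candidate whose union is a clade, and by (\ref{eq:gap}) again the pair it selects forms a clade. The $L-3$ merges therefore output the $L-3$ internal edges of $\T$. This proves Theorem~\ref{thm:finite}. \qed

\emph{Rounding.} Finally we justify the rounding used in Corollary~\ref{cor:bits}. Here $\ell=1$ and $k,\lambda,\Lambda,\pi_0,\delta$ are fixed. With probability at least $1-\delta$, every entry of $G$ is $O(\sqrt{\log L})$ in size. Let $\widetilde G$ be obtained by rounding the entries to multiples of $2^{-m}$. Since $\|\widehat\Omega_A\|\le Ld$,
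\[
\bigl\|\widetilde G^\top\widehat\Omega_A\widetilde G-G^\top\widehat\Omega_AG\bigr\|
\le Ld\,\|\widetilde G-G\|\,\bigl(\|\widetilde G\|+\|G\|\bigr)=O\bigl(2^{-m}L^2\sqrt{\log L}\bigr).
\]
As $1/(\varepsilon\gamma)$ is polynomial in $L$, some $m=O(\log L)$ makes this less than $\varepsilon\gamma/8$. The two ranges of scores in (\ref{eq:gap}) then remain separated, and the procedure still returns $\T$.

\end{document}
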